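# Virtual Machine Allocation with Advance Bookings

Claude

*Autonomous unpublished manuscript*

## Abstract

Cloud allocators use lifetime predictions to pack virtual machines (VMs) that they would rather not migrate. We determine how many machines an allocator must waste relative to continuous optimal repacking, and how this changes when some VMs are booked in advance with exact start and end times. Our model has finitely many VM types, Poisson arrivals at a rate proportional to $n$, a nondegenerate packing LP, and finite-mean lifetimes whose densities are bounded above and locally bounded below. With noisy predictions alone, the optimal waste is $\Theta(\sqrt n)$. Even exact lifetimes, revealed on arrival, leave it polynomial in $n$. In contrast, for lifetime distributions such as the exponential, booking any fixed fraction of the VMs a fixed time ahead lowers it to $\Theta((\log n/\log\log n)^2)$. This needs no migrations and no predictions for the other VMs. The offline optimum wastes $\Theta(\log n/\log\log n)$ machines, and a fixed fraction of bookings with logarithmic notice already attains that order. These results follow from matching upper and lower bounds in terms of the booked fraction, the notice and the migration budget.

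## 1 Introduction

A cloud provider can power down or reassign a machine only after its last VM has left. VMs leave at unrelated times, so an allocator that does not move them is left with partly used machines. Live migration repairs this fragmentation, but it consumes resources and disturbs customers. Providers have therefore started to predict VM lifetimes and use them for placement (Barbalho et al., 2023; Ling et al., 2025).

How far can this approach go? Barbalho et al. (2023) report packing densities on production traces of about 82% for Best-Fit, 85% for their Lifetime Alignment algorithm with perfect predictions, and 90% for an offline heuristic. They suggest that most of the margin might be out of reach for online algorithms. This raises three questions. How much waste is unavoidable even offline? Can lifetime predictions ever close the gap to the offline optimum? If they cannot, how much information about the future is needed?

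In this paper, we answer these questions, up to constant factors, in the large-scale stochastic packing model of Stolyar (2013). About $n$ VMs are present at a time. The *waste* is the average number of machines used beyond an optimal repacking of the VMs present. The best previous guarantee that we know of is $O(\sqrt n)$ (Hong et al., 2023). We add one feature to the model: a fraction of the VMs is *booked*, meaning that their start and end times are announced in advance.

Table 1 summarizes the results. The offline optimum wastes fewer than logarithmically many machines. No lifetime predictor comes close to this on its own, since even a perfect one leaves polynomial waste. Yet a small fixed fraction of bookings, given logarithmic notice, is as good as knowing the whole input. When bookings are polynomially rare, one booking is worth as much as one live migration, up to a constant factor.

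*Table 1. Optimal waste under Assumption 1. Here $1/2\le\chi<1$ is fixed, and only the third row allows migration. The starred row also assumes that the lifetime densities are bounded away from zero near the origin.*

| Available to the allocator | Optimal waste |
|---|---|
| Noisy predictions | $\Theta(\sqrt n)$ |
| Exact lifetimes, revealed on arrival | $n^{\Theta(1)}$ |
| Noisy predictions, $n^\chi$ migrations per unit time | $\Theta(n^{1-\chi})$ |
| Noisy predictions, $n^\chi$ bookings per unit time, fixed notice | $\Theta(n^{1-\chi})$ |
| Fixed fraction booked, fixed notice (*) | $\Theta((\log n/\log\log n)^2)$ |
| Fixed fraction booked, notice at least $\log n$ | $\Theta(\log n/\log\log n)$ |
| The entire input (offline) | $\Theta(\log n/\log\log n)$ |

The gain becomes first-order when demand varies. For a sinusoidal load of small fixed amplitude, noisy predictions waste a constant fraction of the fleet. A fixed fraction of bookings reduces this to $O(n^\varepsilon)$ machines, provided the amplitude is small enough in terms of $\varepsilon$ and the booked fraction (Theorem 3).

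Both sides of the analysis view a VM as an edge from its arrival time to its departure time. The bookings then form a sparse random graph. Our algorithm uses the expansion of this graph to route all slots of a machine to a common departure time (§3.2). Our lower bound shows that emptying a machine cheaply requires a cycle, and that short cycles are rare.

## 2 Background and motivation

This section gives informal intuition. The proofs do not rely on it.

### 2.1 Low waste requires emptying many machines

Over a short period of length $h$, the load moves by about $\sqrt{nh}$. To stay within $w$ machines of the load, an allocator must be able to shed about $w$ machines in time $w^2/n$. It must therefore empty about $n/w$ machines per unit time.

The simplest way to empty a machine is to stop assigning VMs to it. The machine is then partly idle for a constant time, so this method wastes $n/w$ machines. Balancing $w$ against $n/w$ gives $\sqrt n$. To do better without migration, the VMs on a machine must leave almost together.

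### 2.2 Bookings matter

**Example 1.** *Each machine holds two VMs. One machine has VMs that leave at times 1 and 4, so draining it leaves a slot idle for 3 time units. Suppose that there are bookings for $[1.01,3]$, $[3.02,6]$ and $[4.01,6.01]$. Put the first two in the first slot and the third in the second slot. The machine now empties at time 6.01, and its slots are idle for only 0.05 time units in total.*

If each vacancy can be filled by any of $\Delta$ bookings, then chains of $p$ bookings reach about $\Delta^p$ departure times. Chains of length $\log n/\log\Delta$ can thus be aimed very precisely. A predictor cannot do this, because the right first VM depends on VMs that have not yet been requested.

Waste $w$ allows $\Delta\approx w$. Emptying $n/w$ machines per unit time then consumes $(n/w)\log n/\log w$ bookings. When bookings arrive at rate $\Theta(n)$, this gives $w\approx\log n/\log\log n$.

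## 3 Allocation with bookings

### 3.1 Model

**Workload.** There are $d$ VM types and unlimited identical machines. A machine can host any configuration $c\in\mathcal C\subset\mathbb Z_+^d$. The set $\mathcal C$ is finite, is closed under removing VMs, and contains the unit vectors. This covers multi-dimensional resource constraints. Let $k$ be the largest number of VMs in a configuration.

The system starts empty. VMs of type $i$ arrive as a Poisson process of rate $n\lambda_i$, with lifetimes of density $f_i$. VM $j$ has arrival time $a_j$ and lifetime $L_j$. All arrival processes and lifetimes are independent.

**Information.** Each VM is independently *booked* with probability $\varphi$. A booked VM is announced at time $a_j-H$, along with its type, arrival time and lifetime. When $H=\infty$, all bookings are announced before time 0.

Every other VM is *on-demand*. It is announced on arrival, along with its type and a prediction. The pairs (lifetime, prediction) are independent across VMs, with a law that depends on the type.

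Predictions are *noisy* if the hazard rate of the lifetime, conditional on the prediction, is bounded by a constant. For exponential or lognormal lifetimes this includes having no predictions. For such lifetimes it also includes any classifier that outputs each of its labels with probability bounded away from zero, whatever the true lifetime.

**Objective.** An allocator knows the model parameters and may randomize. It places each VM on arrival, and may migrate VMs at a long-run expected rate of at most $M$. Let $X(t)\in\mathbb Z_+^d$ count the VMs present, and let $A(t)$ be the number of nonempty machines. Let $\mathrm{OPT}(x)$ be the fewest machines that can host a population $x$. Then
$$\mathrm{waste}=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\big(A(t)-\mathrm{OPT}(X(t))\big)\,dt .$$
The offline problem is the case $\varphi=1$, $H=\infty$, $M=0$.

**Assumption 1.**

1. *Each $f_i$ has finite mean, is bounded, and is bounded away from zero on every compact subset of $(0,\infty)$.*
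2. *Let $\rho_i=\lambda_i\int xf_i(x)\,dx$. The LP $\max\{\rho\cdot y:\ c\cdot y\le1\text{ for all }c\in\mathcal C\}$ has a unique optimum $y$, and $0<y_i<1$ for some $i$.*

This LP is the dual of the configuration LP. Its optimum is unique for all $\rho$ outside a finite union of hyperplanes. The condition $0<y_i<1$ says that some type shares machines nontrivially. For example, one type with $k\ge2$ VMs per machine has $y=1/k$.

We fix $\mathcal C$, $\lambda$, $f$ and the hazard bound, and all hidden constants may depend on them. We take $n$ large. The parameters $\varphi\in[0,1]$, $H\in[1,\infty]$ and $M\in[0,n]$ may depend on $n$. The time unit is arbitrary, so $H\ge1$ covers any fixed positive notice.

### 3.2 Algorithm

**The pool.** Call the configurations in $\mathcal S=\{c\in\mathcal C:c\cdot y=1\}$ *shapes*. Lemma 1 gives a linear map $G:\mathbb R^d\to\mathbb R^{\mathcal S}$ with $\sum_cG_c(x)\,c=x$ and $z_c:=G_c(\rho)>0$. We think of $G_c(X(t))$ as the ideal number of machines of shape $c$.

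Let $z=\min_cz_c$ and $\delta=z/(16\|\rho\|_1)$. Let $\hat G_c(t)$ be $G_c(X(t))$ clipped to the interval $[(1-\delta)nz_c,(1+\delta)nz_c]$.

A pool machine of shape $c$ has $c_i$ slots of type $i$. It is *full* if all its slots are occupied. An empty slot is either *held* for a purpose or *free*. A separate procedure holds at most $b$ slots at a time, and *releases* machines from the pool.

**Algorithm 1 (Pool).**

> Whenever the pool has fewer than $U_c(t)=\lceil\hat G_c(t)\rceil+b$ machines of shape $c$, add empty ones to reach this number.
>
> When a VM arrives, first update the pool with the new VM counted. If a slot is held for the VM, place it there. Otherwise place it in a free slot of its type. If there is none, give it a *private* machine outside the pool.

**The booking graph.** The release procedure has integer parameters $p,q\ge1$ and a length $u\in(0,1]$ with $8pu\le H$. It also uses constants $D,\gamma_1,K$, fixed in Appendix A. Set
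$$\kappa=\min_i\inf_{x\in[u/2,\,3u]}\lambda_if_i(x),\qquad \Delta=Kpq,\qquad N=\Big\lfloor\frac{\varphi n\kappa u^2}{4\Delta}\Big\rfloor,\qquad\theta=\frac uN,\qquad Q=qN .$$
Each integer $v$ is a *vertex* and represents the time $v\theta$. VM $j$ *starts* at vertex $\lfloor a_j/\theta\rfloor$ and *ends* at vertex $\lceil(a_j+L_j)/\theta\rceil$. A VM that starts at $v$ can therefore take over the slot of one that ends at $v$. *Layer* $\ell$ consists of the vertices $\ell N,\dots,(\ell+1)N-1$.

A VM from layer $\ell$ to layer $\ell+2$ has lifetime in $[u/2,3u]$. For each type and each pair of vertices in these two layers, the number of booked VMs joining them is Poisson with mean at least $\varphi n\kappa\theta^2/2\ge2\Delta/N$. By independent thinning, we designate two disjoint families of these VMs, *relays* and *closers*. Each family has mean exactly $\Delta/N$ per type and pair.

The *load* of a vertex is the number of committed relays and closers that start there. Algorithm 2 runs one batch for each layer $\ell\ge2D/u$. Within a batch, $V_j$ denotes layer $\ell+2j$. Stage 1 brings the departures of a machine into one layer. Stage 2 brings them to one vertex.

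**Algorithm 2 (Route and Release), batch $\ell$.**

> **Stage 1, from time $t_\ell=\ell u-2D$.**
>
> 1. For each shape, draw $4Q$ machines one at a time, uniformly among the full machines of that shape that are not *engaged*. Stop early if none remain. Drawn machines become engaged, and their current VMs are called *originals*.
> 2. If an original departs by time $t_\ell+D$, its slot *requests* the vertex $v$ at which the original ends. Among the requests to $v$ so far, from all batches, hold the $\Delta'=\lfloor\gamma_1\Delta\rfloor$ slots of the earliest-drawn machines. Free the others.
> 3. During $[v\theta,(v+1)\theta)$, give each arriving booked VM that ends in layer $\ell$ to a slot of its type from this batch that is held at $v$, if there is one. Such a VM is a *feeder*. Then free the slots still waiting. A machine is *ready* if all its slots received feeders.
>
> **Stage 2, at time $\ell u-\theta$.** For each $v\in V_{2p+2}$ in increasing order, run the following *round*.
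>
> 1. Compute the exceptional sets $B\subseteq V_0$ and $B'\subseteq V_{2p+1}$ of Lemma 5.
> 2. For each shape, pick $q$ ready machines that have no plan yet and no feeder ending in $B$.
> 3. For each of their slots, pick a distinct closer of its type from $V_{2p+1}\setminus B'$ to $v$.
> 4. One slot at a time, join the end of its feeder to the start of its closer by a path of $2p+1$ unused relays of its type. Use only vertices whose load was below $\Delta/8$ when the round began.
> 5. If all steps succeed, commit these VMs to their slots. Hold each slot between its consecutive VMs and after its closer, and release the machines at time $v\theta$. Otherwise commit nothing.
>
> Finally, disengage the machines of this batch that have no plan.

Each path is found by breadth-first search. The algorithm never reads a prediction and never migrates a VM.

### 3.3 Guarantees

Define
$$m=\Big\lceil\frac{\log n}{\log(\varphi^{-1}\log n)}\Big\rceil,\qquad\Psi=\frac m\varphi\Big(1+\frac mH\Big).$$
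We set $\Psi=\infty$ if $\varphi=0$, and $n/M=\infty$ if $M=0$.

**Theorem 1.** *Let Assumption 1 hold. If $\varphi>0$, suppose also that either $m=O(H)$ or the densities $f_i$ are bounded away from zero on $(0,1]$. Then there is an allocator that ignores predictions and has waste*
$$O\big(\min\{\sqrt n,\ n/M,\ \Psi\}\big).$$

The term $\Psi$ is achieved by Algorithms 1 and 2. The next theorem shows that the bound is tight. In particular, combining bookings, migrations and noisy predictions gains only a constant factor over the best of them alone.

**Theorem 2.** *Let Assumption 1 hold. If predictions are noisy, every allocator satisfies*
$$1+\mathrm{waste}=\Omega\big(\min\{\sqrt n,\ n/M,\ \Psi\}\big).$$
*For arbitrary predictions, including exact lifetimes, the same holds with $\sqrt n$ replaced by $n^\alpha$, where $\alpha=1/(100k)$.*

Table 1 follows by substitution. For fixed $\varphi$ we have $m=\Theta(\log n/\log\log n)$, and for $\varphi=\Theta(n^{\chi-1})$ we have $m=\Theta(1)$.

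The same algorithm handles mildly varying demand.

**Theorem 3.** *Let Assumption 1 hold, let $M=0$, and fix $\varepsilon,\varphi>0$. There is $\eta_0>0$ such that the following holds for every fixed $\eta\in(0,\eta_0]$. Let type $i$ arrive at a known rate $n\lambda_i(t)$, where $|\lambda_i(t)-\lambda_i|\le\eta\lambda_i$.*

1. *With booked fraction $\varphi$ and any notice $H\ge1$, waste $O(n^\varepsilon)$ is achievable.*
2. *If $\lambda_i(t)=\lambda_i(1+\eta\sin\omega t)$ for a fixed $\omega>0$, then every allocator with noisy predictions and no bookings has waste $\Omega(n)$.*

See Appendix A for the upper bounds and Appendix B for the lower bounds.

## 4 Related Work

**Lifetime-aware allocation.** Barbalho et al. (2023) give an algorithm that is competitive under bounded prediction errors, and describe a production deployment. Ling et al. (2025) repredict lifetimes while VMs run. Lee & Tang (2026) compare many such algorithms on traces. These works use predictions about VMs that have already been requested.

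**Dynamic bin packing.** Let $\mu$ be the ratio of the longest to the shortest lifetime. The optimal deterministic competitive ratio is $\Theta(\mu)$ without lifetimes (Li et al., 2014) and $\Theta(\sqrt{\log\mu})$ with them (Azar & Vainstein, 2019). Liu & Tang (2022) treat erroneous predictions, and Ren & Tang (2016) give constant-factor offline approximations. Closest in spirit are Buchbinder et al. (2021), who show that forecasts of future load improve competitive ratios, and Mellou et al. (2024), who study migration budgets. These are multiplicative worst-case guarantees, whereas ours are additive and stochastic.

**Stochastic packing with departures.** The model without bookings is due to Stolyar (2013). For exponential lifetimes, Stolyar & Zhong (2021) give a simple rule with gap $o(n)$, and Hong et al. (2023) obtain $O(\sqrt n)$. We do not claim the $O(\sqrt n)$ term of Theorem 1 as new. We are not aware of an earlier polylogarithmic bound in this model, even offline.

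**Routing in expanders.** Lemmas 4 and 5 adapt known methods for disjoint paths in expanders and nonblocking networks (Feldman et al., 1988; Broder et al., 1994; Arora et al., 1996). In particular, the backward propagation of blocked vertices follows Arora et al. Bounding the number of disjoint cycles through the lack of short ones goes back to Erdős & Pósa (1965). Our contribution is to connect these tools to allocation, and to make both arguments work when most VMs are unknown and the notice is limited.

## 5 Conclusion

In a large stochastic system with a nondegenerate packing LP, forbidding migration costs an offline allocator only $\Theta(\log n/\log\log n)$ machines. Lifetime predictions alone cannot approach this, while a small fraction of advance bookings can.

Our results are asymptotic, their constants are not optimized, and we have not tested the algorithm on traces. They also require bookings to be honored exactly. Cancellations, degenerate LPs and large swings in demand are natural next steps.

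## A Proof of the upper bounds

Throughout this section we allow arrival rates $n\lambda_i(t)$ with $|\lambda_i(t)-\lambda_i|\le\eta\lambda_i$. Here $\eta\le\eta_1$, and $\eta_1\le1/2$ is a small constant. Theorem 1 is the case $\eta=0$.

"For large $t$" means beyond a threshold that may depend on $n$. A probability is *negligible* if it is $n^{-\omega(1)}$, uniformly over large times.

We use two standard facts besides Chernoff bounds. First, the numbers of VMs in disjoint regions of (type, arrival time, lifetime) space are independent Poisson variables. In particular, each $X_i(t)$ is Poisson, and the departures form a Poisson process. Second, if $Z$ is Poisson or a sum of independent $[0,1]$-valued variables, then for $a>0$,
$$\Pr(Z\ge a)\le(e\,\mathbb EZ/a)^a. \tag{1}$$

### A.1 Regular releases imply small waste

**Lemma 1.** *We have $y\in[0,1]^d$. There is a linear map $G$ with $\sum_{c\in\mathcal S}G_c(x)\,c=x$ for all $x$ and $G_c(\rho)>0$ for all $c\in\mathcal S$. For $x\in\mathbb Z_+^d$, it satisfies $\sum_cG_c(x)=y\cdot x\le\mathrm{OPT}(x)$. If $G(x)\ge0$, then also $\mathrm{OPT}(x)\le y\cdot x+|\mathcal S|$.*

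*Proof.* Since $\mathcal C$ is closed under removing VMs, the positive part of $y$ is feasible. Optimality then gives $y\ge0$, and the unit vectors give $y\le1$.

Suppose that $\rho$ is not in the interior of the cone generated by $\mathcal S$. Then some $y'\ne0$ has $y'\cdot\rho\ge0$ and $y'\cdot c\le0$ for all $c\in\mathcal S$. So $y+sy'$ is optimal for small $s>0$, contradicting uniqueness.

Hence $\mathcal S$ spans $\mathbb R^d$, and $\rho-s\sum_{c\in\mathcal S}c$ lies in the cone for small $s>0$. Thus $\rho=\sum_cz_cc$ with all $z_c>0$. Set $G(\rho)=(z_c)_c$, extend $\rho$ to a basis, and map each other basis vector to any representation of it.

Taking the inner product with $y$ gives $\sum_cG_c(x)=y\cdot x$. Every machine has $c\cdot y\le1$, so $\mathrm{OPT}(x)\ge y\cdot x$. If $G(x)\ge0$, then $\lceil G_c(x)\rceil$ machines of each shape suffice. □

Call a time *typical* if no $G_c(X(t))$ is clipped. Let $Z_c(t)$ be the number of pool machines of shape $c$. At all times,
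$$(1-\delta)nz_c\le Z_c(t)\le(1+\delta)nz_c+b+1 .$$

**Lemma 2.** *Suppose that at most $b=o(n)$ slots are held at any time. For large $t$, the following are all $e^{-\Omega(n)}$: the probability that $t$ is not typical, the expected number of private machines, and the probability that some shape has fewer than $3nz/4$ full machines.*

*Proof.* As $t\to\infty$, the Poisson variable $X_i(t)$ has mean within $(\eta+o(1))n\rho_i$ of $n\rho_i$. This gives the first claim when $\eta_1$ is small.

At a typical time the pool has at least $\sum_cc_i(G_c(X)+b)\ge X_i+b$ slots of type $i$. So a VM receives a private machine only if its arrival time, with that VM counted, is not typical. This event is independent of the VM's lifetime, which has finite mean. The second claim follows.

At a typical time with no private machines, the number of empty slots is
$$\sum_c\|c\|_1\big(Z_c-G_c(X)\big)\le2\delta n\|\rho\|_1+O(b+1)=nz/8+o(n).$$
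Since $\delta\le1/16$, we have $Z_c\ge15nz/16$. The third claim follows. □

**Lemma 3.** *In the setting of Lemma 2, let $r>0$ and $\max\{1,b,n/r\}\le w\le n$, and assume $\eta\le\eta_1r/n$. Suppose that for every shape $c$, every $x\in[w,n^2]$ and large $t$,*
$$\Pr\big(\text{fewer than }x\text{ machines of shape }c\text{ are released in }(t-x/r,\,t]\big)=O(w^2/x^2). \tag{2}$$
*Then Algorithm 1 has waste $O(w)$.*

*Proof.* By Lemma 1, $A-\mathrm{OPT}(X)$ is at most $\sum_c(Z_c-G_c(X))$ plus the number of private machines. By Lemma 2 and Cauchy–Schwarz, $\mathbb E|\hat G_c-G_c(X)|=o(1)$. So it suffices to show $\mathbb E(Z_c(t)-U_c(t))=O(w)$ for large $t$.

Let $x_j=2^jw$ and $I_j=[t-x_j/r,t]$ for $0\le j\le j^*$. Here $j^*$ is the first index for which $x_j$ exceeds the upper bound on $Z_c$. Let $F_j$ be the event in (2) for $x=x_j$, and let
$$\Gamma_j=\sup_{s\in I_j}|G_c(X(s))-G_c(X(t))| .$$
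Let $s\le t$ be the last time a machine of shape $c$ was added. Then $Z_c(t)$ is at most $U_c(s)$ minus the number of releases in $(s,t]$. Clipping is 1-Lipschitz, so there are three cases.

- If $s\in I_0$, then $Z_c(t)-U_c(t)\le1+\Gamma_0$.
- If $s\in I_j\setminus I_{j-1}$, then $Z_c(t)-U_c(t)\le1+(\Gamma_j-x_{j-1})^++x_{j-1}\mathbf 1_{F_{j-1}}$.
- If $s\notin I_{j^*}$, then $F_{j^*}$ occurs, and $Z_c(t)-U_c(t)\le x_{j^*}$.

Therefore
$$\mathbb E(Z_c(t)-U_c(t))\le1+w+\sum_j\mathbb E(\Gamma_j-x_j/2)^++\sum_jx_j\Pr(F_j).$$
The last sum is $O(w)$ by (2).

An increment of $X_i$ is a Poisson arrival count minus a Poisson departure count. As $t\to\infty$, the two rates differ by at most $(2\eta+o(1))n\lambda_i$. For small $\eta_1$ and large $t$, their compensators thus contribute at most $x_j/4$ to $\Gamma_j$.

Apply Doob's inequality to each compensated process separately. The remaining contribution $\tilde\Gamma_j$ satisfies $\mathbb E\tilde\Gamma_j^4=O((1+nx_j/r)^2)=O(w^2x_j^2)$. Hence
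$$\mathbb E(\Gamma_j-x_j/2)^+\le\frac{\mathbb E\tilde\Gamma_j^4}{(x_j/4)^3}=O(2^{-j}w).$$
Summing over $j$ completes the proof. □

### A.2 Routing through the bookings

In §A.2 and §A.3 we assume
$$8pu\le H,\qquad n^{2/p}\le\Delta\le n^{1/7},\qquad N\ge n^{1/3}. \tag{3}$$
The first condition ensures that all relays and closers examined in Stage 2 have been announced. Since $\Delta\ge p$, the second implies $\Delta\to\infty$.

We choose the constants in the following order: a large $D\ge10$, a small $\gamma_1\le1$, a small $\beta\le\min\{(8e)^{-2},1/(2d)\}$, and a large integer $K$. Since $\kappa$ is bounded above, the definition of $N$ gives
$$n\theta\ge\varphi n\theta u\ge4\Delta/\kappa=\Omega(\Delta),\qquad Q/u=q/\theta=O\big(n/(Kp)\big). \tag{4}$$

A round commits at most $k|\mathcal S|q\le\Delta/16$ paths, so every load stays below $\Delta/4$. At any time, slots are held only at the two neighboring vertices. Hence at most $2\Delta'+\Delta/2+\Delta/16\le3\Delta$ slots are held, and we take $b=3\Delta$.

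A layer receives load from at most $2p+2$ batches. For large $K$, its total load is therefore at most
$$4p\,k|\mathcal S|Q\le\beta^2\Delta N/24. \tag{5}$$

The relays of one type between layers $\ell$ and $\ell+2$ form a bipartite multigraph. Write $e(S,S')$ for the number of its edges between $S$ and $S'$. Call the graph *expanding* if the following hold, for $S$ on either side and $S'$ on the other.

- (a) At most $\beta N/3$ vertices on each side have degree below $\Delta/2$.
- (b) If $S\neq\emptyset$ and $|S'|\le\min\{\beta N,\sqrt\Delta\,|S|\}$, then $e(S,S')<\Delta|S|/8$.
- (c) If $|S|,|S'|\ge\beta N$, then $e(S,S')\ge\beta^2\Delta N/2$.

**Lemma 4.** *Each relay graph is expanding, except with negligible probability.*

*Proof.* The degrees on one side are independent Poisson variables of mean $\Delta\to\infty$. So (a) fails with probability $e^{-\Omega(N)}$. By a union bound, (c) fails with probability at most $4^Ne^{-\beta^2\Delta N/8}$.

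For (b), let $|S|=s$. It suffices to consider $|S'|=s'=\lfloor\min\{\beta N,\sqrt\Delta s\}\rfloor$. Put $x=s'/N\le\beta$. By (1), a fixed pair violates (b) with probability at most $(8ex)^{\Delta s/8}\le x^{\Delta s/16}$. For large $\Delta$, the number of pairs with $S$ on a given side is at most
$$(eN/s)^s(eN/s')^{s'}\le(e\sqrt\Delta/x)^s(e/x)^{\sqrt\Delta s}\le x^{-\Delta s/32}.$$
So size $s$ contributes at most $x^{\Delta s/32}$. If $s\le\sqrt N$, then $x\le\sqrt{\Delta/N}\le N^{-1/4}$, and the contribution is at most $N^{-\Delta/128}$. Otherwise it is at most $\beta^{\sqrt N}$. The sum over $s\le N$ is negligible. □

**Lemma 5.** *At the start of a round, one can compute sets $B\subseteq V_0$ and $B'\subseteq V_{2p+1}$ from the relays and the loads alone, with the following property. If all relay graphs from $V_0$ to $V_{2p+1}$ are expanding, then $|B|,|B'|\le d\beta N$, and step 4 of the round succeeds whenever steps 2 and 3 do.*

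*Proof.* Call a vertex *saturated* if its load is at least $\Delta/8$. By (5), a layer has at most $\beta N/3$ saturated vertices.

Fix a type. Let $B_{2p+1}$ be the saturated vertices of $V_{2p+1}$. Going backward, let $B_j$ consist of the vertices of $V_j$ that are saturated, or have fewer than $\Delta/2$ relays into $V_{j+1}$, or have at least $\Delta/8$ relays into $B_{j+1}$.

If $|B_{j+1}|\le\beta N$, then (b) shows that the third group has at most $\beta N/\sqrt\Delta\le\beta N/3$ vertices. Together with (a), induction gives $|B_j|\le\beta N$ for all $j$.

Now consider any moment of step 4. At most $\Delta/16$ paths have been added in this round. A vertex of $V_j\setminus B_j$ therefore has at least
$$\Delta/2-\Delta/8-\Delta/8-\Delta/16\ge\Delta/8$$
unused relays into $V_{j+1}\setminus B_{j+1}$.

Start from a vertex of $V_0\setminus B_0$, and let $S_j\subseteq V_j\setminus B_j$ be the set reachable along such relays. Then $e(S_j,S_{j+1})\ge\Delta|S_j|/8$, so (b) gives $|S_{j+1}|>\min\{\beta N,\sqrt\Delta|S_j|\}$. Since $\Delta^{p/2}\ge n\ge N$, we obtain $|S_p|>\beta N$.

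The same construction with time reversed gives an exceptional set of at most $\beta N$ vertices in $V_{2p+1}$. Every other vertex of $V_{2p+1}$ can be reached from more than $\beta N$ vertices of $V_{p+1}$, through unused relays and unsaturated vertices.

By (c), at least $\beta^2\Delta N/2$ relays join $S_p$ to this subset of $V_{p+1}$. By (5), one of them is unused, and it completes the path. Finally, let $B$ and $B'$ be the unions over all types of the two exceptional sets. □

### A.3 Supplying and releasing machines

**Lemma 6.** *For large $\ell$, except with negligible probability, batch $\ell$ has the following two properties.*

1. *There are at least $2Q$ ready machines of each shape.*
2. *Fewer than $Q$ of its feeders end in any set of at most $d\beta N$ vertices.*

*Proof.* We analyze the draws, the supply of feeders, and the ends of the feeders in turn.

*Draws.* Condition on the entire input and on the history before the draws at $t_\ell$. The future requests of each drawn machine are then determined.

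A machine stays engaged for time at most $2D+9p$, so (4) shows that $O(n/K)$ machines are engaged at once. By Lemma 2, except with negligible probability, every draw has at least $nz/2$ candidates.

At a given draw, call a vertex *busy* if previously drawn machines make at least $\Delta'/2$ requests to it. This batch can request at most $D/\theta+2$ vertices. They receive $O(Q/u)=O(q/\theta)$ requests from previously drawn machines. Hence $O(q/(\theta\Delta'))=O(1/(K\theta))$ of them are busy.

The number of VMs ending in a fixed set of that size is Poisson with mean $O(n/K)$. This mean is at most $nz/64$ for large $K$. By (4), there are at most $2^{D/\theta+2}=e^{o(n)}$ such sets. So, except with probability $e^{-\Omega(n)}$, at most $nz/32$ VMs end in each of them.

Lifetimes have finite means. We may thus choose $D$ so that the expected number of VMs present at both $t_\ell$ and $t_\ell+D$ is at most $nz/64$. Except with probability $e^{-\Omega(n)}$, there are at most $nz/32$ such VMs.

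Call a drawn machine *good* if all its originals depart by $t_\ell+D$ and end at vertices that are not busy. On the events above, each draw is good with conditional probability at least $7/8$. So each shape has at least $3Q$ good machines, except with negligible probability. Since $k\le\Delta'/2$, all requests of a good machine are held.

*Supply.* Now condition instead on the draws up to time $t_\ell$, on the VMs that have arrived by then, and on all relays and closers. This determines which requests of the batch are held.

Potential feeders arrive after $t_\ell$ and have lifetimes in $(3,2D+1]$. So they are neither relays nor closers, and they are independent of the conditioning. No other batch competes for them.

For each type and each requested vertex, the number of potential feeders is Poisson with mean $\Omega(\varphi n\theta u)$. By (4), we can choose $\gamma_1$ so that this mean is at least $2\Delta'$. Call the vertex *short* if some type has fewer than $\Delta'$ potential feeders there.

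Vertices are short independently, each with probability $o(1)$. Each holds at most $\Delta'$ of the batch's $O(Q)$ requests. By (1), the probability that $Q$ or more held requests lie at short vertices is at most $2^{-Q/\Delta'}$, which is negligible by (3). A good machine with no request at a short vertex is ready. This proves the first property.

*Ends.* Condition further on the types and arrival times of the potential feeders. This determines which of them are used, and at most $4k|\mathcal S|Q$ are.

Their end vertices are still independent. Each takes any given value with probability $O(1/N)$, because the densities are bounded above and below on $[3,2D+1]$. So the number ending in a fixed set of at most $d\beta N$ vertices has mean $O(\beta Q)$. For small $\beta$, (1) shows that it reaches $Q$ with probability at most $4^{-Q}\le4^{-N}$. A union bound over the $2^N$ subsets of the layer proves the second property. □

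**Lemma 7.** *Assume (3), and let $r=q/(8\theta)=\Theta(\varphi n\kappa u/p)$. If $\eta\le\eta_1r/n$, then Algorithms 1 and 2 have waste*
$$O\Big(pq+\frac{p}{\varphi\kappa u}\Big).$$

*Proof.* Let $E_\ell$ be the event that batch $\ell$ has the properties in Lemma 6 and that its relay graphs are expanding. For large $\ell$, it fails with negligible probability.

On $E_\ell$, step 2 succeeds in every round. Indeed, each shape has $2Q$ ready machines, fewer than $Q$ have a feeder ending in $B$, and at most $Q-q$ have a plan.

Across all batches, rounds are run in increasing order of $v$. Let $\mathcal G_v$ be generated by all the randomness except the closers that end at $v$ or later. When round $v$ begins, these closers have neither arrived nor been examined. So $B'$ and the event $E_\ell$ of the current batch are $\mathcal G_v$-measurable.

Given $\mathcal G_v$, on $E_\ell$, the number of closers of each type from $V_{2p+1}\setminus B'$ to $v$ is Poisson with mean at least $\Delta/2$. Step 3 needs at most $\Delta/16$ of them, so it succeeds with probability at least $1/2$. Step 4 then succeeds by Lemma 5.

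Thus the indicators of "round $v$ succeeds or $E_\ell$ fails" stochastically dominate independent fair coins.

Put $w=3\Delta+n/r$. For $x\in[w,n^2]$, the interval $(t-x/r,t]$ contains at least $7x/q$ of the times $v\theta$. Each successful round releases $q$ machines of each shape. The probability in (2) is therefore at most $e^{-\Omega(x/q)}$ plus a negligible term. Since $w\ge q$, this is $O(w^2/x^2)$, and Lemma 3 applies. □

### A.4 Proof of Theorem 1 and Theorem 3(1)

**Bookings.** We may assume $\Psi\le\sqrt n$, so $\varphi\ge n^{-1/2}$. Take
$$p=16m,\qquad q=\lceil\varphi^{-1/4}\rceil,\qquad u=\min\{1,H/(8p)\}.$$
Either extra hypothesis of Theorem 1 gives $\kappa=\Theta(1)$. With $\xi=\varphi^{-1}\log n$, we have
$$\Delta\ge(m/\varphi)^{1/4}\ge(\xi/\log\xi)^{1/4}\ge\xi^{1/8}\ge n^{2/p}.$$
Also $\Delta=O(n^{1/8}\log n)$ and $N=\Omega(n^{3/8}/\log^3n)$. So (3) holds, and Lemma 7 gives waste $O(m/(\varphi u))=O(\Psi)$.

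**Migrations.** We may assume $M\ge\sqrt n$. Run Algorithm 1 with $b=0$. At each multiple of $k|\mathcal S|/M$ that is a typical time, release one machine of each shape, update the pool, and migrate the displaced VMs to free slots. These slots exist by the count in Lemma 2, and the migration rate is at most $M$. Condition (2) holds with $r=M/(2k|\mathcal S|)$ and $w=n/r$. So the waste is $O(n/M)$.

**Neither.** Keep a fixed pool with $\lceil nz_c\rceil$ machines of shape $c$, and give a private machine to each VM that finds no slot. Type $i$ then sees a loss system with $s\ge n\rho_i$ slots.

For any lifetime law with finite mean, the limiting blocking probability is $\Pr(P=s)/\Pr(P\le s)$, where $P$ is Poisson with mean $n\rho_i$ (Sevastyanov, 1957). This is $O(n^{-1/2})$, so $O(\sqrt n)$ private machines are used on average. The pool has $ny\cdot\rho+O(1)$ machines, and $\mathbb E\,y\cdot X(t)\to ny\cdot\rho$. By Lemma 1, the waste is $O(\sqrt n)$. This concludes the proof of Theorem 1. □

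**Varying demand.** We may assume $\varepsilon\le1/8$. Take $p=\lceil2/\varepsilon\rceil$, $q=\lceil n^\varepsilon\rceil$ and $u=1/(8p)$. Then (3) holds and $r=\Theta(n)$. For small enough $\eta_0$, Lemma 7 gives waste $O(n^\varepsilon)$. □

## B Proof of the lower bounds

Fix an allocator with finite waste. Call a VM *shared* if its type has $0<y_i<1$, and give it weight $y_i$. A machine is *clear*, *partial* or *tight* if its shared VMs have total weight $0$, in $(0,1)$, or $1$, respectively. Let $\Pi(t)$ be the number of partial machines, and let
$$w=1+\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\Pi(t)\,dt .$$

A partial machine cannot host a type with $y_i=1$, so its configuration has $c\cdot y<1$. Since $\mathcal C$ is finite, $A(t)-y\cdot X(t)=\Omega(\Pi(t))$. Lemma 1 and Poisson concentration give $\mathbb E[\mathrm{OPT}(X(t))-y\cdot X(t)]=O(1)$ for large $t$, provided $\eta\le\eta_1$. Hence $w=O(1+\mathrm{waste})$, and it suffices to bound $w$ from below.

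The *rate* of a family of events is the $\limsup$ of its expected count in $[0,T]$ divided by $T$. A *run* of a machine is a maximal time interval during which it is not clear. A run is *tight* if the machine is tight at some point in it. Let $R$ be the rate at which tight runs end. Arrival rates are constant, except in the proof of Theorem 3(2).

### B.1 Many tight runs must end

Let $Y(t)$ be the total weight of the shared VMs present. It lies between the number of tight machines and that number plus $\Pi(t)$. If a machine is tight at time $t$, then at time $t+h$ it is tight, or partial, or its run has ended. Therefore
$$(Y(t)-Y(t+h))^+\le\Pi(t)+\Pi(t+h)+\#\{\text{tight runs ending in }(t,t+h]\}.$$
Averaging gives, for every $h>0$,
$$\liminf_{T\to\infty}\frac1T\int_0^T\mathbb E(Y(t)-Y(t+h))^+\,dt\le2w+Rh. \tag{6}$$

**Lemma 8.** *There is a constant $\gamma_0>0$ such that $w\le\gamma_0\sqrt n$ implies $R\ge\gamma_0n/w$.*

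*Proof.* Let $1/n\le h\le1$ and $Z=Y(t)-Y(t+h)$. For each shared type, consider the number of VMs present at $t$ but not at $t+h$, and the number present at $t+h$ but not at $t$. These are independent Poisson variables. As $t\to\infty$, their means tend to the same value $\Theta(nh)$.

Thus $\mathbb EZ\to0$, $\mathbb EZ^2=\Theta(nh)$ and $\mathbb EZ^4=O((nh)^2)$. Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}$. So $\mathbb EZ^+\ge\gamma\sqrt{nh}$ for large $t$ and some constant $\gamma\in(0,1]$. Apply (6) with $h=9w^2/(\gamma^2n)$, and take $\gamma_0=\gamma^2/9$. □

**Lemma 9.** *If predictions are noisy, then $R=O(M+\varphi n+w)$.*

*Proof.* A run ends with a migration, with the departure of a booked VM, or with the departure of an on-demand VM from a partial machine. The first two have rates at most $M$ and $O(\varphi n)$. By the hazard bound, the third has intensity $O(\Pi(t^-))$ given the allocator's information. □

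### B.2 Most tight runs consume many bookings

The next lemma is the core of the lower bound. It holds even if every lifetime is revealed when its VM is announced.

**Lemma 10.** *Let $\tau>0$, let $J\ge4k$ be an integer, and let $\Lambda=C(n\tau+\log n)$ for a sufficiently large constant $C$. Then*
$$R\le\frac w\tau+2M+1+O\Big(\frac{\varphi n}{J}\min\Big\{1,\frac HJ\Big\}\Big)+O\big(n\tau w\Lambda^{2J}\big).$$

*Proof.* Only shared VMs are considered in this proof. The *endpoints* of a VM are its arrival and departure times. We ignore ties, which have probability zero. If $H=\infty$, we order the announcements of the bookings by arrival time.

**Discarding irregular runs.** A *gap* of a run is the closure of a maximal interval in which the machine is partial. We discard three kinds of tight runs.

- Runs in which a VM migrates to or from the machine, including at the first or last instant. Their rate is at most $2M$. The remaining runs have disjoint sets of VMs.
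- Runs with a gap longer than $\tau$. Their rate is at most $w/\tau$.
- Remaining runs in which some VM has an endpoint with more than $\Lambda$ endpoints, of any VMs, within distance $2\tau$. The number of other VMs with an endpoint that close is Poisson with mean $O(n\tau)$. For large $C$, such VMs have rate at most 1.

In a run that remains, every point of a gap has at most $\Lambda$ endpoints within distance $\tau$.

**The pivot.** The *pivot* of a run is the VM in it that was announced last. Let $s$ be its announcement time. Call another VM of the run *early* if it arrives before $s$, and *late* otherwise. A late VM was announced before it arrived. So it is booked, and it arrives by time $s+H$.

Runs with at least $J$ late VMs have rate $O(\varphi n/J)$. For finite $H$ we can say more. At most $k$ late VMs are present at time $s+H$, and the others have total lifetime at most $kH$. So at least $J-k-J/4\ge J/2$ late VMs have lifetime at most $4kH/J$.

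The densities are bounded, so booked VMs that short arrive at rate $O(\varphi nH/J)$. This gives the fourth term of the lemma. It remains to count runs with fewer than $J$ late VMs.

**The pivot lies on a cycle.** Each arrival or departure changes the machine's weight by a number in $(0,1)$, so it lies in a gap. Form a multigraph whose vertices are the gaps of the run. Each VM is an edge from the gap of its arrival to the gap of its departure.

The machine has weight 1 between consecutive gaps, and weight 0 before the first and after the last. So the VM weights form a flow of value 1 from the first gap to the last. The net flow across any cut is therefore $0$ or $\pm1$. Every edge carries flow strictly between 0 and 1, so no edge is a bridge.

Hence the two endpoint gaps of the pivot are joined by a simple undirected path, possibly empty, that avoids the pivot.

**Few lifetimes can close such a cycle.** Consider any VM $j$, announced at time $s$. Call the VMs announced before it *known*. The *anchors* of a machine are the departure times of the VMs on it just before $s$, together with $s$ itself if the machine is then partial.

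From a time $x$ that has at most $\Lambda$ known endpoints within distance $\tau$, we allow two kinds of moves.

- A *hop* picks a known endpoint within $\tau$ of $x$, and moves to the other endpoint of that VM.
- A *jump* picks a machine with an anchor within $\tau$ of $x$, and moves to any anchor of that machine.

A hop has at most $\Lambda$ outcomes, and a jump has at most $(k+1)(\Lambda+\Pi(s^-))$. Let $P_j$ be the set of times reachable from $a_j$ with at most $J$ hops and at most one jump. For large $n$,
$$|P_j|\le(J+2)^2(k+1)\Lambda^{J+1}\big(1+\Pi(s^-)\big)\le\Lambda^{2J}\big(1+\Pi(s^-)\big).$$

Call $j$ *lucky* if $a_j+L_j$ is within $\tau$ of $P_j$. The set $P_j$ is determined by $a_j$, the known VMs, and the placement just before $s$. Given these and the type of $j$, the lifetime $L_j$ still has its original bounded density. So $j$ is lucky with conditional probability $O(\tau\Lambda^{2J}(1+\Pi(s^-)))$.

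We have $\Pi=0$ before time 0. After time 0, announcements form a Poisson process of rate $O(n)$, and $\Pi(s^-)$ depends only on the past. Hence lucky VMs arrive at rate $O(n\tau w\Lambda^{2J})$.

**Each remaining pivot is lucky.** Let $j$ be the pivot. Follow the path from the gap of $a_j$ to the gap of $a_j+L_j$. Gaps have length at most $\tau$, so each edge of the path can be traversed by a hop. If all its edges are late, there are fewer than $J$ of them, and $j$ is lucky.

Otherwise, let $g$ be the gap at which the initial segment of late edges stops. Let $g'$ be the gap at which the final segment of late edges starts. Each of these gaps contains an endpoint of $j$ or of a late VM, and hence a time at least $s$. Each also contains an endpoint of an early VM.

If that endpoint is at least $s$, it is the departure time of a VM on the machine just before $s$, so it is an anchor. If it is less than $s$, then the gap contains $s$ and the machine is partial just before $s$, so $s$ is an anchor.

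Thus both $g$ and $g'$ contain anchors of this machine, and one jump leads from $g$ to $g'$. The two segments of late edges take fewer than $J$ hops in total, so $j$ is lucky. Distinct runs have distinct pivots, which gives the last term of the lemma. □

### B.3 Proof of Theorem 2 and Theorem 3(2)

For $\varphi>0$, let $\xi=\varphi^{-1}\log n$. Since $H\ge1$ and $m\le\log n$, we have $\Psi\le2\xi^2$.

**Arbitrary predictions.** Suppose that $w\le n^\alpha$. We show that $w=\Omega(\min\{n/M,\Psi\})$.

Set $\tau=2w^2/(\gamma_0n)$, so that $\Lambda=O(w^2+\log n)$ and $\Lambda\le n^{3\alpha}$. Set $J=\lfloor\log n/(8\log\Lambda)\rfloor$. Then $J\ge4k$ and $\Lambda^{2J}\le n^{1/4}$.

The first term in Lemma 10 equals $\gamma_0n/(2w)$. The last is $O(w^3n^{1/4})=o(n/w)$. Comparing with Lemma 8 gives
$$\frac nw=O\Big(M+\frac{\varphi n}{J}\min\Big\{1,\frac HJ\Big\}\Big).$$
So either $w=\Omega(n/M)$, or $\varphi>0$ and $w=\Omega\big(\frac J\varphi(1+\frac JH)\big)$.

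In the second case we may assume $w\le\Psi\le2\xi^2$. Then $\log\Lambda=O(\log\xi)$, so $J=\Omega(m)$ and $w=\Omega(\Psi)$. This proves the second statement of Theorem 2.

**Noisy predictions.** The argument above settles the case $w\le n^\alpha$. The case $\Psi\le n^\alpha<w$ is immediate.

Suppose then that $\Psi>n^\alpha$. If $\varphi>0$, this forces $\log\xi=\Omega(\log n)$, so $m=O(1)$ and $\Psi=O(1/\varphi)$. For every $\varphi\ge0$, Lemmas 8 and 9 give
$$w=\Omega\big(\min\{\sqrt n,\ n/M,\ 1/\varphi\}\big).$$
This concludes the proof of Theorem 2. □

**Varying demand.** Inequality (6) and Lemma 9 do not require constant arrival rates. With $M=0$ and no bookings, Lemma 9 gives $R=O(w)$.

Let $L^{(i)}$ denote a lifetime of type $i$. Up to a term that vanishes as $t\to\infty$,
$$\mathbb EY(t)=n\sum_{i\text{ shared}}y_i\lambda_i\int_0^\infty\big(1+\eta\sin\omega(t-x)\big)\Pr(L^{(i)}>x)\,dx .$$
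This is a constant plus a sinusoid. The coefficient of $\cos\omega t$ is
$$-\frac{n\eta}{\omega}\sum_{i\text{ shared}}y_i\lambda_i\,\mathbb E\big(1-\cos\omega L^{(i)}\big).$$
It has magnitude $\Omega(n)$, because the lifetimes have densities.

With $h=\pi/\omega$, the left side of (6) is therefore $\Omega(n)$, while the right side is $O(w)$. Hence the waste is $\Omega(n)$. □
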